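# Unlabeled data can slow down distributed kernel gradient descent: the possible learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract** For a fixed regression problem, we ask how the learning rate of distributed kernel gradient descent depends on the common number $k$ of inputs, labeled or not, held by each machine. Let $t$ be the usual stopping time, let $k\asymp t^b$, and write the mean squared error as $t^{-\gamma(b)+o(1)}$. Under a regularity condition of order $r$, the optimal rate corresponds to $\gamma=2r$. For $1/2<r\le1$ we determine all functions $\gamma\le 2r$ that occur: they are the functions of Baire class one obeying one explicit inequality. For $r>1$ these conditions are still sufficient. In particular, the exponents $b\in(0,1)$ that give the optimal rate can form any closed subset of $(0,1)$. Adding unlabeled data, or using fewer machines, can therefore make an optimal rate polynomially slower. For $1/2<r<1$ and nondecreasing local sample sizes, the loss is at most a factor of order $1+t/k$, and this factor is attained up to $t^{o(1)}$.

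**Keywords** Learning theory · Distributed learning · Gradient descent · Unlabeled data · Lower bounds

**Mathematics Subject Classification** 68T05 · 62G08 · 41A25

## 1 Introduction

A divide-and-conquer method trains one estimator on each part of a sample and averages the results. The theory of such methods in a reproducing kernel Hilbert space is organized around one quantity, the largest number of machines for which the average keeps the optimal learning rate. Lower estimates for this number are known for ridge regression [18, 9], spectral algorithms [6, 1, 8] and gradient descent [10]. Several of them improve when the machines also receive unlabeled inputs [3, 10].

We study the algorithm of Lin and Zhou [10]. Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, and put $K_x=K(\cdot,x)$. A sample $D$ of $N$ labeled points is split evenly among $m$ machines. Each machine may add unlabeled inputs, reaching a total of $k\ge N/m$ inputs. It multiplies its labels by $km/N$ and gives the label $0$ to its unlabeled inputs. Call the resulting set $D_j^*$, and let $D^*$ be the union of these sets. Starting from $f_{0,D_j^*}=0$, the algorithm computes

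$$f_{t+1,D_j^*}=f_{t,D_j^*}-\frac{\beta}{k}\sum_{(x,y^*)\in D_j^*}\big(f_{t,D_j^*}(x)-y^*\big)K_x,\qquad \overline f_{t,D^*}=\frac1m\sum_{j=1}^m f_{t,D_j^*}.\tag{1}$$

The case $k=N/m$ is the algorithm without unlabeled data.

Lin and Zhou prove the optimal rate for $m$ below a threshold, and show that unlabeled data raise the threshold. It is natural to expect the algorithm itself to behave like this guarantee. For a given problem, the admissible numbers of machines should form an interval, and unlabeled data should only enlarge it.

Our first aim is to show that this strengthening of [10] is false. We construct a single problem, satisfying all the assumptions of [10], whose learning rate follows a prescribed and possibly very irregular function of the local sample size. Our second aim is to find the weaker monotonicity that does hold. For regularity $1/2<r\le1$ the two results match.

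## 2 Main Results

The labeled points are drawn independently from a distribution $\rho$ with regression function $f_\rho$. The unlabeled inputs are drawn independently from its marginal $\rho_X$. The norms of $L^2_{\rho_X}$ and of the reproducing kernel Hilbert space $\mathcal H_K$ are $\|\cdot\|_\rho$ and $\|\cdot\|_K$, and $Lf=\int f(x)K_x\,d\rho_X$ is the integral operator.

The step size in [10] satisfies $\beta K(x,x)\le1$. Replacing $K$ by $\beta K$, we take $\beta=1$ and $K(x,x)\le1$. Fix $r>1/2$ and $0<s\le1$. A *problem* is a pair $(K,\rho)$ such that

$$\sup_x E[y^2|x]<\infty,\qquad f_\rho=L^rh_\rho\ \text{ with } h_\rho\in L^2_{\rho_X},\qquad \mathcal N(\lambda):=\mathrm{Tr}\big(L(L+\lambda I)^{-1}\big)\le C_0\lambda^{-s}\quad(\lambda>0).\tag{2}$$

The first condition is weaker than the noise condition of [10]. Our examples have $|y|\le1$, so they satisfy both. We write

$$\mathcal E=\mathcal E(N,m,k;T)=E\|\overline f_{T,D^*}-f_\rho\|_\rho^2 .$$

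The stopping time of [10] is $t=\lceil N^{1/(2r+s)}\rceil$, and the optimal rate is $t^{-2r}\asymp N^{-2r/(2r+s)}$. It is convenient to use $t$ as the index. A *family* is a sequence $(N_t,m_t,k_t)$ with $N_t\asymp t^{2r+s}$. Along a family we take $T=t$ unless stated otherwise.

A family has *exponent* $b>0$ if $k_t\asymp t^b$. For instance, $m\asymp N^\alpha$ and $|D^*|\asymp N^\theta$ give $b=(2r+s)(\theta-\alpha)$. Thus $b$ increases when unlabeled data are added or machines are merged.

A problem has *profile* $\gamma:(0,\infty)\to[0,2r]$ if, for every $b>0$ and every family with exponent $b$,

$$\mathcal E=t^{-\gamma(b)+o(1)}\qquad(t\to\infty).$$

### 2.1 The possible learning rates

Our results are governed by the inequality

$$\gamma(b)\ \ge\ \min\{b,1\}+\Big(1-\frac1{2r}\Big)\min\Big\{1,\frac ba\Big\}\,\gamma(a)\qquad\text{for all }a,b>0.\tag{3}$$

Recall that a function is of *Baire class one* if it is a pointwise limit of continuous functions. Upper semicontinuous functions are of this class. All results of this section are proved in Section 5.

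**Theorem 1** *Let $r>1/2$ and $0<s\le1$. Let $\gamma:(0,\infty)\to[0,2r]$ be of Baire class one and satisfy (3). Then there is a problem with $|y|\le1$ and profile $\gamma$. Along every family with exponent $b$, it also has the following properties.*

(i) *If $\gamma(b)<2r$, then $\|\overline f_{t,D^*}-f_\rho\|_\rho^2/\mathcal E\to1$ in probability.*

(ii) *If $\gamma$ is upper semicontinuous, then $\mathcal E=O(t^{-\gamma(b)})$.*

(iii) *If $\gamma$ is upper semicontinuous, $\gamma(b)<2r$ and $b>s$, then there is $\epsilon>0$ such that $\inf_{T\in\mathbb N}\mathcal E(N_t,m_t,k_t;T)\ge t^{-2r+\epsilon}$ for all large $t$.*

By (i), the slow rates are not caused by rare events. Under the conditions of (iii), no other deterministic stopping time restores the optimal rate.

The next theorem shows how much of a good rate must survive when the local samples grow.

**Theorem 2** *Let $1/2<r\le1$. Suppose that a problem satisfies $\mathcal E=O(t^{-\gamma_0})$ along one family with nondecreasing $k_t$, where $0\le\gamma_0\le2r$ and $\gamma_0<2$. Then there is a constant $C$ such that, for all $N,m,k,T$ and every $t\le T$ with $k_t\le k$,*

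$$\mathcal E(N,m,k;T)\le C\Big(\frac1k+\frac1T\Big)\Big(t^{-(1-\frac1{2r})\gamma_0}+\frac{T^{1+s}}N\Big).\tag{4}$$

Together the two theorems describe all profiles.

**Corollary 1** *Let $1/2<r\le1$ and $0<s\le1$. A function $\gamma:(0,\infty)\to[0,2r]$ is the profile of some problem if and only if it is of Baire class one and satisfies (3).*

### 2.2 The effect of additional unlabeled data

The admissible numbers of machines need not form an interval. Their exponents may, for example, meet $(0,1)$ in a Cantor set.

**Corollary 2** *Let $r>1/2$ and $0<s\le1$, and let $F$ be a relatively closed subset of $(0,1)$. There is a problem with $|y|\le1$ such that, along every family with exponent $b$,*

$$\mathcal E=O\big(N^{-\frac{2r}{2r+s}}\big)\ \text{ if } b\in F\cup[1,\infty),\qquad \mathcal E=N^{-\frac{2r-(1-b)}{2r+s}+o(1)}\ \text{ otherwise.}$$

To illustrate, take $r=3/4$, $s=1/2$ and $F=(0,0.6]$. One fixed problem then behaves as follows.

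| Machines | Total number of inputs | Mean squared error |
|---|---|---|
| $N^{0.7}$ | $N$ (no unlabeled data) | $O(N^{-0.75})$, optimal |
| $N^{0.7}$ | $N^{1.1}$ | $N^{-0.65+o(1)}$ |
| $N^{0.7}$ | $N^{1.2}$ | $O(N^{-0.75})$, optimal |
| $N^{0.6}$ | $N$ (no unlabeled data) | $N^{-0.65+o(1)}$ |

For $r<1$ no greater damage is possible.

**Corollary 3** *Let $1/2<r<1$. Suppose that a problem attains the rate $O(N^{-2r/(2r+s)})$ without unlabeled data, along a family with $N/m$ nondecreasing. Then, with any amount of unlabeled data,*

$$\mathcal E\le C\Big(1+\frac{m\,N^{1/(2r+s)}}{|D^*|}\Big)N^{-\frac{2r}{2r+s}}.\tag{5}$$

*Conversely, let $0<a<1$. There is a problem that satisfies the hypothesis when $N/m\asymp t^a$ and attains (5), up to a factor $N^{o(1)}$, whenever $|D^*|/m\asymp t^b$ with $b>a$.*

## 3 Related Work and Discussions

Padding with zero labels goes back to Caponnetto and Yao [2]. It was brought into distributed learning in [3] and [10]. The sufficient condition of [10, Corollary 4] implies $k\gtrsim m\,t^{1+s}$, so it is consistent with Corollary 2. For $r\le1$, Lin and Cevher [8] obtain the optimal rate without unlabeled data in what is, in our notation, the whole range $b>1$. Further sufficient conditions, for robust gradient descent, appear in [13]. Inequality (3) with $a=b$ reads $\gamma(b)\ge2r\min\{b,1\}$, which agrees with the range of [8]. The cases $a\ne b$ relate the performance of one problem at two different local sample sizes.

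Blanchard and Mücke [1] pointed out the lack of necessary conditions. For ridge regression with spline and Gaussian kernels, thresholds that are sharp up to logarithms were found in [17, 11]. Corollary 2 shows that, for gradient descent under the general assumptions (2), an individual problem need not have a threshold.

Non-monotone learning curves are known elsewhere. More labeled data can hurt empirical risk minimization and unregularized least squares [12, 16]. Minimum norm interpolation shows multiple descents when the dimension grows with the sample size [7], and splitting the data can improve it [15]. Unlabeled data can hurt misspecified generative classifiers [5].

The idea of prescribing a whole curve is due to Chen, Min, Belkin and Karbasi [4]. They prescribe the ascents and descents of the risk of linear regression as features are added. Here the problem is fixed and well specified, the algorithm is stopped early, and the exponent of the rate is prescribed. We know of no earlier construction of this kind for distributed kernel methods, nor of a converse such as Corollary 1.

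Our results have two limitations. The examples are designed for the purpose and concern one regression function, so they say nothing about standard kernels or about the worst case over a ball of regression functions. Also, for $r>1$ we prove only that (3) is sufficient.

## 4 Error Decomposition and a Building Block

Operators and inner products are those of $\mathcal H_K$, so $\|f\|_\rho=\|L^{1/2}f\|_K$. For the inputs $x_1,\dots,x_k$ of one machine, put

$$\hat L=\frac1k\sum_{i=1}^kK_{x_i}\otimes K_{x_i},\qquad \Delta=\hat L-L,\qquad A=(I-\hat L)^T,\qquad \bar A=EA .$$

Then $0\le\hat L\le I$, $E\Delta=0$ and $E\Delta^2\le L/k$. Let $g(u)=\sum_{n<T}(1-u)^n$ and $\psi(u)=ug(u)^2$. On $[0,1]$ both functions are at most $\min\{T,1/u\}$.

### 4.1 Bias and variance with unlabeled data

For a function $w\ge0$ on $\mathcal X$, define

$$\mathcal B(k,T)=\|\bar Af_\rho\|_\rho,\qquad \mathcal V[w]=E\big[w(x_1)\,\|g(\hat L)K_{x_1}\|_\rho^2\big].$$

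By exchangeability, $\mathcal V[1]=E\,\mathrm{Tr}(L\psi(\hat L))$.

**Proposition 1** *We have $\mathcal E=\mathcal B(k,T)^2+\mathcal S$, where $\mathcal S=E\|\overline f_{T,D^*}-E\overline f_{T,D^*}\|_\rho^2$ satisfies*

$$\mathcal V[\mathrm{Var}(y|\cdot)]\ \le\ N\mathcal S\ \le\ \mathcal V[E(y^2|\cdot)]+2\|f_\rho\|_K^2\,\mathcal N(1/T).\tag{6}$$

*Proof.* A local estimator does not depend on the order of its data. We may therefore draw $k$ labeled points and reveal a uniformly random set of $N/m$ labels. With $\omega=km/N\le k$ and $\iota$ the indicator vector of that set, $y_i^*=\omega\iota_iy_i$.

Put $\eta_i=y_i^*-f_\rho(x_i)$. Given the inputs, $\eta$ is centered with covariance

$$\omega\,\mathrm{diag}\big(\mathrm{Var}(y|x_i)\big)+\Phi\,\mathrm{Cov}(\omega\iota)\,\Phi,\qquad \Phi=\mathrm{diag}\big(f_\rho(x_i)\big).$$

For $k\ge2$ we have $\mathrm{Cov}(\omega\iota)=\frac{(\omega-1)k}{k-1}\big(I-\frac1k\mathbf 1\mathbf 1^\top\big)\le\omega I$, and for $k=1$ this matrix vanishes. Solving (1) gives

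$$f_{T,D_j^*}-f_\rho=-Af_\rho+\frac1k\sum_i\eta_i\,g(\hat L)K_{x_i}.$$

The two terms are uncorrelated. The second has mean zero, and its mean square lies between $\frac mN\mathcal V[\mathrm{Var}(y|\cdot)]$ and $\frac mN\mathcal V[E(y^2|\cdot)]$.

For the first term, let $e$ be a unit eigenvector of $L$ with eigenvalue $u$. Then

$$\big(A-(1-u)^T\big)e=-\sum_{n<T}(1-u)^n(I-\hat L)^{T-1-n}\Delta e,$$

and the mean square of this vector is at most $g(u)^2u/k$. Summing over an eigenbasis bounds the Hilbert–Schmidt norm:

$$E\big\|(A-(I-L)^T)L^{1/2}\big\|_{HS}^2\le\frac1k\mathrm{Tr}\big((Lg(L))^2\big)\le\frac2k\mathcal N(1/T).$$

Hence the variance of $Af_\rho$ in $L^2_{\rho_X}$ is at most $2\|f_\rho\|_K^2\mathcal N(1/T)/k$. Averaging divides variances by $m$, and $mk\ge N$. □

### 4.2 A monotone majorant

The bias will turn out to be far from monotone in $k$. It is nevertheless controlled by the monotone quantity

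$$\mathcal Z(k,T)=E\langle f_\rho,(I+T\hat L)^{-1}f_\rho\rangle .$$

**Proposition 2** *The function $\mathcal Z$ is nonincreasing in each variable, and for every problem*

$$\mathcal E\le C\Big(\frac1k+\frac1T\Big)\Big(\mathcal Z(k,T)+\frac{T^{1+s}}N\Big).$$

*Proof.* Monotonicity in $T$ is clear. The empirical operator of $k+1$ inputs is the average of its $k+1$ leave-one-out versions. Since inversion is operator convex, monotonicity in $k$ follows.

Let $\lambda=1/T$, $R=(\hat L+\lambda I)^{-1}$ and $V=(L+\lambda I)^{-1}$. The second order decomposition used in [9] reads $R=V-V\Delta V+V\Delta R\Delta V$. Since $R\le TI$ and $E\Delta^2\le L/k$,

$$ER\le V+\frac TkVLV\le\Big(1+\frac Tk\Big)V.\tag{7}$$

A trace version of (7) appears in [14].

From $A\le\lambda R$ we get $\|L^{1/2}\bar AL^{1/2}\|\le1/T+1/k$ and $\langle f_\rho,\bar Af_\rho\rangle\le\mathcal Z$. The product of these two left-hand sides is at least $\mathcal B^2$. Finally, $\psi(\hat L)\le2R$ and (7) give $\mathcal V[1]\le2(1+T/k)\mathcal N(1/T)$. Proposition 1 and (2) complete the proof. □

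### 4.3 A block that responds to one sample size

We use the linear kernel on a subset of the unit ball of a Hilbert space. A *block* occupies an $(\ell+1)$-dimensional subspace with orthonormal basis $e_0,\dots,e_\ell$. All inputs outside the block are orthogonal to this subspace.

An atom with probability $\pi$, weight $\theta$ and direction $\phi$ is the input $\sqrt{\theta/\pi}\,\phi$. It contributes $\theta\,\phi\otimes\phi$ to $L$. If it is drawn $X$ times, it contributes to $\hat L$ in the same way with *empirical weight* $\theta X/(k\pi)$. Atoms that happen to coincide as points are still counted separately.

Given $p\le q$, $\nu\le\mu$ and $\sigma$, the block has the following $2\ell+3$ atoms.

| Atom | Probability | Weight | Direction |
|---|---|---|---|
| anchor | $q$ | $\nu$ | $e_0$ |
| links, $1\le v\le\ell$ | $p$ | $\nu$ | $e_{v-1}-e_v$ |
| pins, $0\le v\le\ell$ | $p$ | $\mu$ | $e_v$ |
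| tip | $p$ | $\sigma$ | $e_\ell$ |

For $z=\sum_v z_ve_v$ we therefore have

$$\mu\|z\|_K^2+\sigma z_\ell^2\ \le\ \|z\|_\rho^2\ \le\ 5\mu\|z\|_K^2+\sigma z_\ell^2.\tag{8}$$

On the block, the regression function will be a multiple of $e_0$. Gradient descent carries part of its residual along the links to $e_\ell$, where the tip can make it costly. A small sample misses a link, and a large sample contains the tip and corrects the residual there. So the tip matters only when $k$ is near $1/p$.

Let $\chi=Ae_0$. Let $U$ be the span of the $e_v$ that are joined to $e_0$ by sampled links. Every sampled input lies in $U$ or in $U^\perp$, so $U$ is invariant under $\hat L$.

**Lemma 1** *For a block, the following hold.*

(a) *$0\le E\chi_\ell\le\min\{kp,T\nu\}^\ell$.*

(b) *If $1/2<kp\le1$, $k\ge4\ell+4$, $T\ge\ell$ and $T\nu\le1/12$, then $E\chi_\ell\ge(c_1T\nu/\ell)^\ell$ for an absolute constant $c_1>0$.*

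(c) *With probability at least $1-(2\ell+3)e^{-kp/8}$, we have $\hat L\ge L/2$ on the block.*

(d) *With probability at least $1-e^{-kq/8}$, we have $\hat L\ge\dfrac{\nu}{(\ell+1)^2\max\{2,kp\}}\,I$ on $U$.*

*Proof.* On the block, $I-\hat L$ is tridiagonal, has nonnegative entries, and has row sums at most one. It is thus the transition matrix of a killed walk on $\{0,\dots,\ell\}$. The coordinate $\chi_\ell$ is the probability that the walk started at $0$ is at $\ell$ at time $T$. If link $v$ is drawn $X_v$ times, the step from $v-1$ to $v$ has probability $\nu X_v/(kp)$.

(a) The walk must make each of these $\ell$ steps. Hence $\chi_\ell\le\prod_vX_v$. A union bound over the times of the steps also gives $\chi_\ell\le(T\nu/(kp))^\ell\prod_vX_v$. Now use $E\prod_vX_v\le(kp)^\ell$.

(b) Consider the event that each link is drawn exactly once and that neither a pin nor the tip is drawn. Its probability is

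$$k(k-1)\cdots(k-\ell+1)\,p^\ell\,\big(1-(2\ell+2)p\big)^{k-\ell}\ge4^{-\ell}e^{-4\ell-4}.$$

Given this event, the anchor count has mean at most $2kq$. So the empirical weight of the anchor is at most $4\nu$ with conditional probability at least $1/2$. In that case all step probabilities lie in $[\nu,2\nu]$ and all holding probabilities are at least $1-6\nu$. The walks that never step back give

$$\chi_\ell\ge\binom T\ell\nu^\ell(1-6\nu)^T\ge\tfrac12(T\nu/\ell)^\ell .$$

(c) By Chernoff's bound, an atom of probability $\pi$ has empirical weight below half its weight with probability at most $e^{-k\pi/8}$. Take a union bound over the atoms.

(d) With the stated probability, the anchor has empirical weight at least $\nu/2$. Every sampled link has empirical weight at least $\nu/(kp)$. For $z\in U$, the Cauchy–Schwarz inequality gives

$$\|z\|_K^2\le(\ell+1)^2\Big(z_0^2+\sum_v(z_{v-1}-z_v)^2\Big),$$

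where the sum runs over the links inside $U$. The claim follows. □

## 5 Proofs

**Proof of Theorem 1.** We place one block at each pair of dyadic scales of the sample size and the stopping time.

*Step 1. Choosing the exponents.* Put

$$\xi(b)=\frac1{2r}\sup_{a>0}\min\{1,b/a\}\,\gamma(a).\tag{9}$$

The function $\xi$ is nondecreasing and $\xi(b)/b$ is nonincreasing, so $\xi$ is continuous. By (3) and (9),

$$\min\{b,1\}+(2r-1)\xi(b)\le\gamma(b)\le2r\xi(b).\tag{10}$$

Hence $\min\{b,1\}\le\xi(b)\le1$, and $\gamma(b)=2r$ for $b\ge1$.

An *index* is a pair of integers $(i,j)$ with $j\ge j_0$ and $j^{2/3}\le i\le j$, where $j_0$ is a large constant. We choose numbers $\gamma_{ij}$ such that

$$i/j+(2r-1)\xi(i/j)\le\gamma_{ij}\le2r,\tag{11}$$

and such that, for each fixed $b>0$,

$$\gamma_{ij}\to\gamma(b)\quad\text{as } j\to\infty \text{ with } |i/j-b|\le j^{-1/4}.\tag{12}$$

If $\gamma$ is upper semicontinuous, take $\gamma_{ij}=\sup\{\gamma(a):a>0,\ |a-i/j|\le j^{-1/4}\}$. In this case we also have $\gamma_{ij}\ge\gamma(b)$ in (12).

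Otherwise, write $\gamma$ as a pointwise limit of continuous functions $\varphi_n$. Truncate them so that they lie between the left side of (10) and $2r$. Let $n=n(j)\to\infty$ so slowly that $\varphi_n$ varies by at most $1/n$ on subintervals of $[1/n,n]$ of length $j^{-1/4}$. Then take $\gamma_{ij}=\varphi_{n(j)}(i/j)$.

*Step 2. Constructing the problem.* For each index, write $\xi=\xi(i/j)$ and take a block with

$$\ell=\lceil\sqrt j\,\rceil,\quad p=2^{-i},\quad q=2^{-j^{2/3}},\quad \nu=\frac{2^{-j}}j,\quad \mu=\frac{2^{-j\xi}}j,\quad \sigma=\frac{2^{-j(\gamma_{ij}-(2r-1)\xi)}}j .$$

The blocks are mutually orthogonal. By (10) and (11), $\nu\le\mu\le p/j$ and $\sigma\le p/j$. Hence $K(x,x)\le2/j$ on the block. For large $j_0$, the trace of $L$ on the block is at most $p$, and the blocks have total probability at most $1/2$.

On the block let $y=f_\rho(x)$, where $f_\rho$ has the component $ce_0$ with

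$$c=\varepsilon_j2^{-j\xi(r-1/2)},\qquad \varepsilon_j=2^{-j^{3/4}}.$$

Then

$$c^2\mu^{1-2r}=\varepsilon_j^2\,j^{2r-1},\qquad c^2\mu=\frac{\varepsilon_j^2}j2^{-2rj\xi},\qquad c^2\sigma=\frac{\varepsilon_j^2}j2^{-j\gamma_{ij}}.\tag{13}$$

The remaining probability goes to *background* atoms $d=1,2,\dots$, each with a new orthonormal direction. Their probabilities $p_d$ are proportional to $1/(d\log^2(d+1))$, and their weights are $\theta_d=p_d\,d^{1-1/s}/\log(d+2)$. On these atoms $y=\pm1$ with equal probabilities, so $f_\rho=0$ there.

The atoms tend to $0$ in norm. Together with $0$ they form a compact set $\mathcal X$, on which the linear kernel is a Mercer kernel. Clearly $|y|\le1$.

By (8) and (13), $\|L^{1/2-r}f_\rho\|_K^2\le\sum_{i,j}\varepsilon_j^2j^{2r-1}<\infty$, which is the regularity condition in (2). The blocks contribute at most $\lambda^{-s}\sum_{i,j}(\ell+1)p^s=O(\lambda^{-s})$ to $\mathcal N(\lambda)$. The background also contributes $O(\lambda^{-s})$, because $\theta_d=O(d^{-1/s})$ and $\sum_d\theta_d\le1$. So (2) holds.

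Background atom $d$ contributes $\theta_dE\psi(\hat\theta_d)$ to each of the two terms $\mathcal V$ in (6), where $\hat\theta_d$ is its empirical weight. Its count $X$ satisfies $E[X^{-1};X\ge1]\le2E[(X+1)^{-1}]\le2/(kp_d)$. Therefore

$$\sum_d\theta_dE\psi(\hat\theta_d)\le\sum_d\min\{2,T\theta_d\}\le4\mathcal N(1/T).\tag{14}$$

If $kp_d\ge8$, Chebyshev's inequality gives $\hat\theta_d/\theta_d\in[1/2,3/2]$ with probability at least $1/2$. Hence

$$\theta_dE\psi(\hat\theta_d)\ge\tfrac13(1-e^{-1/2})^2\qquad\text{if } kp_d\ge8\text{ and }T\theta_d\ge1.\tag{15}$$

*Step 3. Lower bounds for the bias.* Since $L$ and $\hat L$ are block diagonal,

$$\mathcal B(k,T)^2=\sum_{i,j}B_{ij},\qquad B_{ij}=c^2\|E\chi\|_\rho^2 .$$

Suppose that $(i,j)=(\lceil\log_2k\rceil,\lceil\log_2T\rceil)$ is an index. For large $j_0$, Lemma 1(b) applies and gives $E\chi_\ell\ge(c_1/(2j\ell))^\ell\ge\varepsilon_j$. By (8) and (13),

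$$\mathcal B(k,T)^2\ge\varepsilon_j^5\,2^{-j\gamma_{ij}}.\tag{16}$$

Next consider the block $(j,j)$, where $\mu=\nu$ and $\langle e_0,Le_0\rangle=3\nu$. Since $A\ge I-T\hat L$, we have $E\chi_0\ge1-3T\nu$. Thus, for every $k$,

$$\mathcal B(k,T)^2\ge\varepsilon_j^3\,2^{-2rj}\qquad\text{whenever } j\ge j_0\text{ and }T\le2^j.\tag{17}$$

Along a family with exponent $b$ we conclude that $\mathcal B^2\ge t^{-\gamma(b)-o(1)}$. This follows from (16) and (12) when $b<1$, and from (17) when $b\ge1$.

*Step 4. Upper bounds.* Fix a family with exponent $b$, let $T=t$ be large, and put $J=\log_2t$ and $W=J^{2/3}$. Constants may depend on the family but not on the block. Call a term *negligible* if it is at most $\varepsilon_j^2j^C$ times a function of $t$ that decays faster than every power. The sum of such terms over all blocks is $O(t^{-2r})$.

Let $V_{ij}$ be the contribution of a block to $\mathcal V[E(y^2|\cdot)]$. On the block, $f_\rho$ vanishes except at the anchor, the first link and the pin at $e_0$. At these atoms $f_\rho^2\le c^2\mu/p$, and they lie in $U$ whenever they are sampled. With $P_U$ the projection onto $U$, exchangeability gives

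$$V_{ij}\le\frac{c^2\mu}p\,E\,\mathrm{Tr}\big(L\psi(\hat L)P_U\big)\le c^2\mu\,E\|\psi(\hat L)P_U\|.\tag{18}$$

On the exceptional events below we use $\|\chi\|_\rho\le1$ and $\psi\le t$.

*Case 1: $kp\ge2^W$.* The exceptional event of Lemma 1(c) contributes negligible terms. Outside it, $\hat L\ge L/2\ge(\mu/2)I$ on the block. Then $\mathrm{Tr}(L\psi(\hat L)P_U)\le2(\ell+1)$ and

$$c^2\|\chi\|_\rho^2\le2c^2\sup_{u\ge\mu/2}ue^{-2tu}\le Cc^2\mu^{1-2r}t^{-2r}.$$

By (13), (18) and Jensen's inequality, these blocks contribute $O(t^{-2r})$ to $\mathcal B^2$ and $O(1)$ to $\sum V_{ij}$.

For all other blocks, $j\ge i\ge bJ-O(W)$. So the sum of $\varepsilon_j^2$ over them is at most $2^{-c_2J^{3/4}}$ for some $c_2>0$, and this absorbs every factor $2^{O(W)}$. Also, $2^{-W\ell}$ decays faster than every power of $t$, uniformly over these blocks. Finally, (9) gives $2rj\xi(i/j)\ge\min\{j,i/b\}\gamma(b)$, and therefore

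$$c^2\mu\le\varepsilon_j^2\,2^{O(W)}\,2^{-\min\{j,J\}\gamma(b)}.\tag{19}$$

*Case 2: $kp<2^W$ and $j\le J-3W$.* Here $kq\ge k2^{-W}\ge2^W$, so the exceptional event of Lemma 1(d) contributes negligible terms. Outside it, the eigenvalues of $\hat L$ on $U$ are at least $2^{-j-2W}\ge2^W/t$. Hence $\|\chi\|_K\le\exp(-2^W)$, and $B_{ij}$ is negligible. Moreover $\|\psi(\hat L)P_U\|\le2^{j+2W}$. Up to a negligible term, (18) and (19) give

$$V_{ij}\le\varepsilon_j^2\,2^{O(W)}\big(1+t^{1-\gamma(b)}\big).\tag{20}$$

*Case 3: $kp<2^W$ and $j>J-3W$.* Now (20) follows from (18), (19) and $\psi\le t$. By (8) and (19),

$$B_{ij}\le\varepsilon_j^2\,2^{O(W)}t^{-\gamma(b)}+c^2\sigma(E\chi_\ell)^2.$$

By Lemma 1(a), the last term is negligible if $kp\le2^{-W}$ or $j\ge J+W$. Otherwise $j=J+O(W)$ and $i=bJ+O(W)$, so $|i/j-b|=O(J^{-1/3})\le j^{-1/4}$. By (13), the last term is then at most $\varepsilon_j^22^{O(W)}t^{-\gamma_{ij}}$, and (12) applies.

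Summing the three cases and using (6) and (14), we obtain

$$\mathcal B^2\le t^{-\gamma(b)+o(1)},\qquad \mathcal S=O\big(t^{-2r}+t^{1-2r-s-\gamma(b)}\big).\tag{21}$$

If $\gamma$ is upper semicontinuous, then $\gamma_{ij}\ge\gamma(b)$ at the end of Case 3, and so $\mathcal B^2=O(t^{-\gamma(b)})$.

*Step 5. Conclusion.* Step 3 and (21) show that the profile is $\gamma$, and the preceding remark gives (ii). If $\gamma(b)<2r$, they also give $\mathcal S/\mathcal B^2\to0$. Then (i) follows from Chebyshev's inequality.

For (iii), note that $b<1$. By upper semicontinuity, $\gamma\le2r-\eta$ in a neighborhood of $b$, for some $\eta>0$. Fix a small $\delta>0$.

- If $T\le t^{1-\delta}$, then (17) gives $\mathcal E\ge t^{-2r(1-\delta)-o(1)}$.
- If $t^{1-\delta}<T<t^{1+\delta}$, then the pair in (16) is an index and $\gamma_{ij}\le2r-\eta$. Hence $\mathcal E\ge t^{-(1+\delta)(2r-\eta)-o(1)}$.
- If $T\ge t^{1+\delta}$, then at least $t^{\min\{b,s(1+\delta)\}-o(1)}$ background atoms satisfy the conditions in (15). By (6), $\mathcal E\ge t^{-2r+\min\{b-s,s\delta\}-o(1)}$.

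These bounds are uniform in $T$. For small $\delta$, all three exponents exceed $-2r$. This proves Theorem 1. □

**Proof of Theorem 2.** Put $\zeta=(1-\frac1{2r})\gamma_0$. The hypotheses give $\zeta<1$.

*Step 1. From the bias to a quadratic form.* Write $f_\rho=L^{r-1/2}f_0$ with $\|f_0\|_K\le\|h_\rho\|_\rho$. Since $0<2r-1\le1$ and $\bar A^2\le\bar A$, Hölder's inequality for the spectral measure of $L$ gives

$$\langle f_\rho,\bar Af_\rho\rangle\le\|h_\rho\|_\rho\,\|L^{1/2}\bar Af_\rho\|_K^{2r-1}\|\bar Af_\rho\|_K^{2-2r}\le\|h_\rho\|_\rho\,\mathcal B^{2r-1}\langle f_\rho,\bar Af_\rho\rangle^{1-r}.$$

Hence $\langle f_\rho,\bar Af_\rho\rangle\le C\mathcal B^{2-1/r}$. Along the given family $\mathcal B^2\le\mathcal E$, so this form is $O(t^{-\zeta})$.

*Step 2. From the quadratic form to $\mathcal Z$.* For integers $M,t\ge2$ and $u\in[0,1]$,

$$\frac1{1+Mtu}\le e^{2M}(1-u)^{Mt}+\frac2M\cdot\frac1{1+tu}.$$

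Indeed, the first term on the right is at least $1$ when $u\le1/t$, and the second term dominates the left side when $u\ge1/t$.

Apply this inequality to the empirical operator of $k_{Mt}$ inputs. By Step 1 and the monotonicity of $\mathcal Z$ in $k$,

$$\mathcal Z(k_{Mt},Mt)\le Ce^{2M}(Mt)^{-\zeta}+\frac2M\,\mathcal Z(k_t,t).$$

Choose $M$ with $2M^{\zeta-1}\le1/2$. Then $t^\zeta\mathcal Z(k_t,t)$ is bounded along the powers of $M$. Since $\mathcal Z(k_t,t)$ is nonincreasing in $t$, it follows that $\mathcal Z(k_t,t)\le Ct^{-\zeta}$ for all $t$.

If $t\le T$ and $k_t\le k$, we therefore have $\mathcal Z(k,T)\le Ct^{-\zeta}$. Proposition 2 now gives (4). □

**Proof of Corollary 1.** Sufficiency is Theorem 1. For necessity, suppose that a problem has profile $\gamma$. We use families with $N_t=m_t=\lceil t^{2r+s}\rceil$, for which every $k\ge1$ is allowed.

Fix $a,b>0$ and $\epsilon>0$. The family with $k_t=\lceil t^a\rceil$ satisfies the hypothesis of Theorem 2 with $\gamma_0=\max\{\gamma(a)-\epsilon,0\}$. When $\gamma_0=0$, this follows from Proposition 2. Apply (4) with

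$$N=\lceil T^{2r+s}\rceil,\qquad k=\lceil T^b\rceil,\qquad t=\lfloor T^{\min\{1,b/a\}}\rfloor .$$

Since $\zeta\le2r-1$, we have $T^{1+s}/N\le t^{-\zeta}$. Letting $T\to\infty$ and then $\epsilon\to0$ gives (3).

Finally, for $t\ge2$, interpolate $k\mapsto\min\{2r,-\log\mathcal E(N_t,m_t,k;t)/\log t\}$ linearly between integers and evaluate it at $k=t^b$. The result is continuous in $b$. It tends to $\gamma(b)$, because both $\lfloor t^b\rfloor$ and $\lceil t^b\rceil$ define families with exponent $b$. So $\gamma$ is of Baire class one. □

**Proof of Corollary 2.** Let $\gamma=2r$ on $F\cup[1,\infty)$, and let $\gamma(b)=2r-1+b$ elsewhere. This function is upper semicontinuous. It satisfies (3), whose right side is at most $\min\{b,1\}+2r-1$. Apply Theorem 1, including part (ii). □

**Proof of Corollary 3.** Apply Theorem 2 with $\gamma_0=2r$, $T=t$ and $k=|D^*|/m\ge N/m$. This gives $\mathcal E\le C(1+t/k)t^{-2r}$, which is (5). For the converse, take the problem of Corollary 2 with $F=(0,a]$. Its profile at any $b>a$ is $2r-\max\{1-b,0\}$. □
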